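# How Long Does a Hidden Model Stay Hidden? Black-Box Inference Attacks in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction phase of vertical federated logistic regression is studied, with $k$ classes and $d$ passive features. The adversary observes $N$ confidence scores, has no auxiliary data, and knows neither the passive party's parameters nor the density of its features. The features may be dependent. Their density is only assumed to be bounded below on $[0,1]^d$ and to have smoothness $\beta\geq0$. The question is whether, and how fast, this adversary catches up with one who knows the model. For $k\geq3$, a generic model is always revealed, up to reordering and reflecting the features. For $k=2$ and $d\geq2$ there is a threshold: the model is revealed if $\beta>d-1$, and it can stay hidden forever if $\beta<d-1$. Matching upper and lower bounds are then obtained on the rate at which the model, and the white-box attacks, can be learned. Finally, a secret random rotation of the parameters is shown to protect at the same rate as withholding them, whenever $k\geq3$ or $d\geq4$.

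## I. Introduction

In vertical federated learning (VFL), an *active party* that owns the labels and a *passive party* that owns $d$ further features operate a classifier together. With $k$-class logistic regression, each prediction gives the active party, also called the *adversary*, $k-1$ linear equations in these features. Luo et al. [1] turned this into a reconstruction attack. Rassouli, Varasteh and Gündüz [2] obtained better attacks, among them Half\* and RCC2, from the fact that the features lie in $[0,1]^d$.

These are *white-box* attacks, as they need the coefficients of the equations. Accordingly, defenses in [2], [3] distort the disclosed coefficients and leave the scores intact. Less is known about the *black-box* setting. Jiang et al. [4] estimate the coefficients from records whose passive features are already known. Without such records, [2] gives a consistent attack for $d=1$.

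The scores, however, carry information about the model that produced them. Does hiding the model give permanent protection or only a delay, and how long is the delay? This paper makes the following contributions.

- Theorem 1 locates the smoothness threshold for identifying the model. It is $n-1$, where $n$ is the largest number of mutually parallel columns of the coefficient matrix. Binary classification is special because all its columns are parallel.
- Theorems 2 and 3 show that the minimax rate for learning a generic model is

$$
\epsilon_N\triangleq\begin{cases}
N^{-1}, & k=d+1,\\
N^{-1/2}, & 3\leq k=d,\ \beta=0,\\
(N\ln N)^{-1/2}, & 3\leq k=d,\ \beta>0,\\
N^{-\frac{1+\beta}{d-k+2+2\beta}}, & 3\leq k<d,\\
N^{-\frac{\beta-d+2}{2\beta+1}}, & k=2\leq d,\ \beta>d-1.
\end{cases}\tag{1}
$$

- Theorem 4 shows that the outputs of Half\* and RCC2 can be reproduced at this rate, and no faster.
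- Theorem 5 shows that a randomized form of the rotation in [2] is rate-optimal among all defenses that preserve the scores, when $k\geq3$ or $d\geq4$.

For example, take four features with a Lipschitz density. The error is of order $1/N$ with five classes, $(N\ln N)^{-1/2}$ with four, and $N^{-2/5}$ with three. With two classes it need not vanish at all.

Several earlier ideas are used. Reading a mixing matrix off the support of bounded, dependent sources is the principle of bounded component analysis [5], [6], and the case $n=1$ of Theorem 1 is not claimed as new. Projections of the vertices of a polytope with a polynomial density are recovered from exact moments in [7]. The exponents in (1) have one-dimensional antecedents in the estimation of an endpoint [8], [9] and of a jump in a derivative [10]. Our estimator borrows the localization followed by a zero search from [10], and a linear program of the type studied in [11]. The lower bounds of these works do not transfer, because here the competing distributions must be images of smooth densities on a cube. The threshold and the construction of such densities are the main new elements.

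The paper is organized as follows. Sections II and III give the system model and the problem, and Section IV collects three lemmas. Identifiability is treated in Section V, rates in Section VI, and defenses in Section VII. Section VIII concludes.

**Notation.** Matrices and vectors are bold, $\mathbf A^+$ is the pseudoinverse, and $\mathbf a_i$ is the $i$-th column of $\mathbf A$. We write $t_+^j\triangleq t^j\mathbb 1\{t>0\}$.

The supremum norm is $\|\cdot\|_{(0)}$. For $\beta>0$, let $\ell\triangleq\lceil\beta\rceil-1$. Then $\|g\|_{(\beta)}$ is the largest of the supremum norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. The squared Hellinger distance is $d_H^2(p,p')\triangleq\int(\sqrt p-\sqrt{p'})^2$.

Positive constants $C,c$ may depend on $d,k,\beta$, the bound $L$ below, and the model or compact set of models under consideration. Finally, $\xi_N=O_P(\delta_N)$ means $\lim_{\gamma\to\infty}\limsup_N\sup\Pr\{|\xi_N|>\gamma\delta_N\}=0$, with the supremum over the admissible models and densities.

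## II. System model

The setting of [2] is adopted. The active party holds $\mathbf Y$, and the passive party holds $\mathbf X\in\mathcal Q\triangleq[0,1]^d$. The confidence scores are $\sigma(\mathbf W_{act}\mathbf Y+\mathbf W_{pas}\mathbf X+\mathbf b_0)$, where $\sigma$ is the softmax function.

Let $m\triangleq k-1$, and let $\mathbf J$ be the $m\times k$ matrix that takes differences of consecutive entries. The adversary applies $\mathbf J$ to the logarithm of the scores and subtracts the known term $\mathbf{JW}_{act}\mathbf Y$. This gives

$$\mathbf V=\theta(\mathbf X)\triangleq\mathbf{AX}+\mathbf b,\qquad \mathbf A\triangleq\mathbf{JW}_{pas},\quad\mathbf b\triangleq\mathbf{Jb}_0.$$

The affine map $\theta$ is called the *model*, and it is fixed and unknown. The observations are $\mathbf V_j=\theta(\mathbf X_j)$, $1\leq j\leq N$. They are all the adversary learns from the predictions when $\mathbf Y$ is independent of $\mathbf X$. The $\mathbf X_j$ are i.i.d. with an unknown density in

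$$\mathcal F\triangleq\{\text{densities } f\text{ on }\mathcal Q:\ f\geq 1/L,\ \|f\|_{(\beta)}\leq L\},$$

where $\beta\geq0$ and $L>1$ are known. The law of $\mathbf V$ is denoted by $P_{\theta,f}$.

## III. Problem statement

Let $\mathcal G$ be the symmetry group of $\mathcal Q$, generated by permutations of the features and the reflections $x_i\mapsto1-x_i$. For $\pi\in\mathcal G$, we have $P_{\theta\circ\pi,f\circ\pi}=P_{\theta,f}$. Hence, the error is measured by

$$\rho(\theta,\theta')\triangleq\min_{\pi\in\mathcal G}\|\theta\circ\pi-\theta'\|,\qquad\|\theta\|\triangleq\max_{\mathbf x\in\mathcal Q}\|\theta(\mathbf x)\|.$$

For $d=1$, this is the sign ambiguity met in [2]. For a generic model, it is removed by knowing the ranking of the column norms and the sign of one entry in each column.

**Definition 1.** A model $\theta$ is

- *identifiable* if $P_{\theta,f}=P_{\theta',f'}$, for any model $\theta'$ and any $f,f'\in\mathcal F$, implies $\rho(\theta,\theta')=0$;
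- *separating* if it is one-to-one on $\{0,1\}^d$;
- *regular* if it is separating, $m\leq d$, and any $m$ columns of $\mathbf A$ are linearly independent.

For $m\leq d$, the regular models form an open set whose complement has measure zero. Rates are studied only for $m\leq d$. If $m>d$ and $\mathbf A$ has full column rank, then $d+1$ observations reveal the affine hull of the data, within which $m=d$. We set

$$q\triangleq d-m+1=d-k+2.$$

Two white-box attacks of [2] serve as benchmarks, and $\psi_\theta(\mathbf v)$ denotes either of them. Half\* is

$$\tfrac12\mathbf 1+\mathbf A^+\big(\mathbf v-\theta(\tfrac12\mathbf 1)\big).\tag{2}$$

RCC2 is the point closest to $\frac12\mathbf 1$ among the minimizers of $\|\theta(\mathbf x)-\mathbf v\|$ over $\mathcal Q$. For $\mathbf v\in\theta(\mathcal Q)$, this is the characterization in [2, Remark 2].

## IV. Preliminaries

Let $\mathcal T_n\triangleq\{\mathbf y\in\mathbb R_+^n:\sum_iy_i=1\}$, equipped with the measure $dy_1\cdots dy_{n-1}$. When $m=1$, the points $\theta(\mathbf s)$, $\mathbf s\in\{0,1\}^d$, are called *knots*.

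**Lemma 1.** Let $m=1$, let the weights $a_i$ be positive, and let $f$ be a density with $\|f\|_{(\beta)}<\infty$, $\beta>0$. The density of $V$ is

$$p(v)=\sum_{\mathbf s\in\{0,1\}^d}\big(v-\theta(\mathbf s)\big)_+^{d-1}\,g_{\mathbf s}\big(v-\theta(\mathbf s)\big),\tag{3}$$

where

$$\|g_{\mathbf s}\|_{(\beta)}\leq C\|f\|_{(\beta)},\qquad g_{\mathbf s}(0)=\frac{(-1)^{\sum_i s_i}f(\mathbf s)}{(d-1)!\prod_ia_i}.$$

If $f=1$, the $g_{\mathbf s}$ can be taken constant.

*Proof.* Extend $f$ to $\mathbb R^d$, increasing its norm by at most a constant factor [12, Ch. VI]. If $f=1$, extend it by $1$. Almost everywhere,

$$\mathbb 1_{\mathcal Q}=\sum_{\mathbf s}(-1)^{\sum_i s_i}\mathbb 1_{\mathbf s+\mathbb R_+^d}.$$

On each orthant, substitute $x_i=s_i+ty_i/a_i$ with $t>0$ and $\mathbf y\in\mathcal T_d$. Then $\theta(\mathbf x)=\theta(\mathbf s)+t$, and the Jacobian is $t^{d-1}/\prod_ia_i$. This gives (3) with

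$$g_{\mathbf s}(t)=\frac{(-1)^{\sum_i s_i}}{\prod_ia_i}\int_{\mathcal T_d}f\big(\mathbf s+t(y_i/a_i)_i\big)\,d\mathbf y.\qquad\blacksquare$$

For models $\theta_0,\theta_1$, let $\mathcal Z_i\triangleq\theta_i(\mathcal Q)$, and let $M_i$ be the density of $P_{\theta_i,1}$. These densities are box splines [13].

**Lemma 2.** Let $m=1$ and $d\geq2$, and let $\theta_0$ have positive weights. Suppose that $\mathcal Z_1=\mathcal Z_0$ and $\|\theta_1-\theta_0\|\leq\epsilon$, with $\epsilon$ small. Then $R\triangleq M_1/M_0$ is constant near both ends of $\mathcal Z_0$. Extended to $\mathbb R$ by this constant, it satisfies

$$\|R-1\|_{(d-2)}\leq C\epsilon,\qquad\|R-1\|_{(d-1)}\leq C.$$

Moreover, $|R^{(d-1)}|\leq C\epsilon$ at distance more than $\epsilon$ from the knots of $\theta_0$.

*Proof.* Let $r$ be half the smallest weight of $\theta_0$. Within distance $r$ of the common left end, only $\mathbf s=\mathbf 0$ contributes to (3), so $R$ is constant there. By symmetry, the same holds at the right end. On the part of $\mathcal Z_0$ at distance at least $r/2$ from the ends, $M_0\geq c$, and hence $\|1/M_0\|_{(d-1)}\leq C$.

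The knots of the two models differ by at most $\epsilon$, and the coefficients in (3) differ by $O(\epsilon)$. The derivatives of $t_+^{d-1}$ up to order $d-2$ are locally Lipschitz, and the next one is a step function. Therefore, $M_1-M_0$ obeys the three stated bounds. By Leibniz's rule, so does $R-1=(M_1-M_0)/M_0$. ∎

**Lemma 3.** Let $\theta_0$ be regular, $q\geq2$, and $\|\theta_1-\theta_0\|\leq\epsilon$, with $\epsilon$ small. Then

$$\|M_1-M_0\|_{(q-2)}\leq C\epsilon,\qquad M_i(\mathbf v)\geq c\,\operatorname{dist}(\mathbf v,\mathbb R^m\setminus\mathcal Z_i)^{q-1}.$$

*Proof.* Let $M$ be the density of $P_{\theta,1}$. We show by induction on $d\geq m+1$ that its derivatives of order at most $d-m-1$ exist and are locally Lipschitz jointly in $(\theta,\mathbf v)$. This implies the first bound.

For $d=m+1$, write $\mathbf A=[\mathbf B,\mathbf a]$. Then $|\det\mathbf B|\,M(\mathbf v)$ is the length of

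$$\{s\in[0,1]:\mathbf B^{-1}(\mathbf v-\mathbf b)-s\mathbf B^{-1}\mathbf a\in[0,1]^m\}.$$

By regularity, no entry of $\mathbf B^{-1}\mathbf a$ vanishes. The length is thus the positive part of a minimum minus a maximum of smooth functions, which is locally Lipschitz.

For larger $d$, let $M^{[i]}$ be the density obtained by deleting column $i$. We have

$$M(\mathbf v)=\int_0^1M^{[i]}(\mathbf v-s\mathbf a_i)\,ds,\qquad\mathbf a_i^T\nabla M(\mathbf v)=M^{[i]}(\mathbf v)-M^{[i]}(\mathbf v-\mathbf a_i).$$

Since $\mathbf a_1,\ldots,\mathbf a_m$ form a basis, the induction step follows.

For the second bound, $M_i^{1/(q-1)}$ is concave on $\mathcal Z_i$ by Brunn's theorem. By symmetry, $M_i$ is largest at the center of $\mathcal Z_i$, where it is at least $1/\operatorname{vol}\mathcal Z_i$. Concavity along rays from the center gives the claim. ∎

## V. Identifiability in the black-box setting

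We start with an example. For uniform features, $x_1+3x_2$ and $1.5x_1+2.5x_2$ have trapezoidal densities $M_0$ and $M_1$ on $[0,4]$. Their ratio $R$ equals $0.8$ on $[0,1]$, $0.8v$ on $[1,1.5]$ and $1.2$ on $[1.5,2]$, and it is symmetric about $2$. Hence, the first model with the Lipschitz density $R(x_1+3x_2)$ produces the same law of scores as the second model with uniform features. The corners of $R$ are what allow the knots to move. The next theorem shows that they cannot be smoothed out.

**Theorem 1.** Let $\theta$ be separating, and let $n$ be the largest number of mutually parallel columns of $\mathbf A$.

1. If $n=1$ or $\beta>n-1$, then $\theta$ is identifiable.
2. If $n\geq2$ and $\beta<n-1$, then $\theta$ is not identifiable, for any $L>1$. For $n\geq2$ and $\beta=n-1$, it is not identifiable once $L$ is large enough.

*Proof.* For the first part, let $P_{\theta,f}=P_{\theta',f'}$. The supports then agree, so $\theta(\mathcal Q)=\theta'(\mathcal Q)$. Their centers of symmetry $\theta(\frac12\mathbf 1)$ and $\theta'(\frac12\mathbf 1)$ also agree. It suffices to show that the columns agree up to order and sign.

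No column of $\mathbf A$ is zero. Let $\mathbf e$ be the unit direction of one of them. Let $\mathcal I$ and $\mathcal I'$ index the non-zero columns of $\mathbf A$ and $\mathbf A'$ on the line $\mathbb R\mathbf e$. Choose $\mathbf y\perp\mathbf e$ that is not orthogonal to any column of either matrix off this line, with $\mathbf y=\mathbf 0$ if $m=1$. The minimizers of $\mathbf y^T\mathbf v$ over the common support form a segment of length

$$\sum_{i\in\mathcal I}\|\mathbf a_i\|=\sum_{i\in\mathcal I'}\|\mathbf a_i'\|.\tag{4}$$

If $n=1$, the $d$ sets $\mathcal I'$ obtained in this way are disjoint and non-empty. They are therefore singletons, and (4) proves the claim.

Now let $n\geq2$ and $\beta>n-1$. Condition on $\mathbf y^T\mathbf V$ being within $\delta$ of its minimum. This event involves only the features with $\mathbf y^T\mathbf a_i\neq0$, and it forces each of them to an endpoint as $\delta\to0$. By uniform continuity, the conditional law of $(X_i)_{i\in\mathcal I}$ converges to the normalized restriction of $f$ to a face of $\mathcal Q$. The same holds for $\theta'$, after integrating out any features with zero columns.

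The limiting law of $\mathbf e^T\mathbf V$ is thus produced by two scalar models, each with a positive density of smoothness $\beta$. After reflections, their weights are $(\|\mathbf a_i\|)_{i\in\mathcal I}$ and $(\|\mathbf a'_i\|)_{i\in\mathcal I'}$. By Lemma 1, its density vanishes at the left end to order exactly $|\mathcal I|-1$, and also exactly $|\mathcal I'|-1$. Hence $|\mathcal I|=|\mathcal I'|\triangleq j$. If $j=1$, (4) shows that the weights agree.

Let $j\geq2$. Since $\beta>j-1$, the functions $g_{\mathbf s}$ have $j-1$ continuous derivatives. By (3), the derivative of order $j-1$ of the density is continuous off the knots, and it jumps at each of the $2^j$ distinct knots of the first model. The second model has at most $2^j$ knots, so it has the same ones, all distinct.

The knots determine the weights. Indeed, subtract the smallest knot from all of them. Once the $i$ smallest weights are known, the next one is the smallest knot that is not a subset sum of those. Repeating the argument for each direction $\mathbf e$ accounts for all $d$ columns of $\mathbf A'$.

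For the second part, assume after a symmetry that $\mathbf a_i=\alpha_i\mathbf e$ with $\alpha_i>0$ for $i\leq n$. Obtain $\theta'$ by replacing $(\alpha_1,\alpha_2)$ with $(\alpha_1+\epsilon,\alpha_2-\epsilon)$. Apply Lemma 2 to the two scalar models in $n$ features, and set

$$f(\mathbf x)\triangleq R\Big(\sum_{i\leq n}\alpha_ix_i\Big).$$

Under $f$, the sum $\sum_{i\leq n}\alpha_iX_i$ has density $RM_0=M_1$. It is independent of the remaining features, which are uniform. Hence $P_{\theta,f}=P_{\theta',1}$, while $\rho(\theta,\theta')>0$ for small $\epsilon>0$.

Lemma 2 gives $\|f-1\|_{(0)}\leq C\epsilon$ and $\|f-1\|_{(n-1)}\leq C$. By interpolation, $\|f-1\|_{(\beta)}\leq C\epsilon^{1-\beta/(n-1)}$. Thus $f\in\mathcal F$ for small $\epsilon$ in both of the stated cases. ∎

**Remark 1.** A regular model has $n=1$ if $k\geq3$, and $n=d$ if $k=2$. In particular, when $\beta>d-1$, a stream of scalar scores determines all $d$ weights of a binary classifier up to $\mathcal G$, with no independence assumption.

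## VI. Optimal rates in the black-box setting

In this section, $(d,k,\beta)$ is one of the cases of (1), and $\Theta$ is a known compact set of regular models. The last line of (1) is called the *knot case*, and the others the *facet case*.

### A. Achievability

Fix a regular $\theta_0$. In the facet case, let $\mathcal E$ be the family of faces of $\mathcal Q$ that are preimages under $\theta_0$ of the facets of $\mathcal Z_0$. By regularity, they have dimension $m-1$. In the knot case, let $\mathcal E$ be the set of all vertices of $\mathcal Q$.

For $F\in\mathcal E$, choose orthonormal coordinates $(\mathbf u,w)\in\mathbb R^{m-1}\times\mathbb R$, with origin at the center of $\theta_0(F)$ and $\theta_0(F)\subset\{w=0\}$. The $w$-axis points into $\mathcal Z_0$ in the facet case, and to the right in the knot case. For $\theta$ near $\theta_0$, the set $\theta(F)$ lies in the graph $w=\lambda(\mathbf u)$ of a unique affine function $\lambda=\lambda_{F,\theta}$.

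An affine function is identified with its coefficient vector, so that $\lambda(\mathbf u)=\lambda^T\bar{\mathbf u}$ with $\bar{\mathbf u}\triangleq(1,\mathbf u^T)^T$. When $m=1$, the variable $\mathbf u$ and integrals over it are absent.

**Lemma 4.** There are $r>0$ and a closed ball $\mathcal U$ of regular models centered at $\theta_0$ such that the following holds for all $\theta\in\mathcal U$, $f\in\mathcal F$ and $F\in\mathcal E$. On $\mathcal B\triangleq\{\|\mathbf u\|\leq r,\ |w|\leq r\}$, we have $|\lambda|\leq r/4$, and the density of $\mathbf V$ is

$$p(\mathbf u,w)=g_*(w)+t_+^{q-1}g(\mathbf u,t),\qquad t\triangleq w-\lambda(\mathbf u).\tag{5}$$

Here $\|g_*\|_{(\beta)}\leq C$, and $g_*=0$ in the facet case. For $0\leq t\leq2r$, the function $g$ has constant sign, $|g|\geq c$, and $\|g(\mathbf u,\cdot)\|_{(\beta)}\leq C$. Furthermore,

$$\|\theta-\theta'\|\leq C\max_{F\in\mathcal E}\|\lambda_{F,\theta}-\lambda_{F,\theta'}\|,\qquad\theta,\theta'\in\mathcal U.\tag{6}$$

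*Proof.* In the knot case, make the weights positive by reflections. Then (5) follows from (3), with $g_*$ collecting the terms of the other knots. Inequality (6) holds because $\|\theta-\theta'\|$ is attained at a vertex.

In the facet case, assume after a symmetry that $F=\{\mathbf x''=\mathbf 0\}$, where $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbb R^{m-1}\times\mathbb R^q$. The point $\theta(\mathbf x)$ has

$$t=\sum_i\alpha_ix_i'',\qquad\mathbf u=\mathbf u_0+\mathbf{Bx}'+\mathbf B'\mathbf x''.$$

At $\theta_0$, and hence uniformly nearby, all $\alpha_i$ are positive and $\mathbf B$ is invertible. Put $x_i''=ty_i/\alpha_i$ with $\mathbf y\in\mathcal T_q$, and solve for $\mathbf x'$. If $r$ and $\mathcal U$ are small and $0\leq t\leq 2r$, the resulting point $\mathbf x(\mathbf u,t,\mathbf y)$ is close to the center of $F$ and belongs to $\mathcal Q$. The change of variables gives (5) with

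$$g(\mathbf u,t)=\frac1{|\det\mathbf B|\prod_i\alpha_i}\int_{\mathcal T_q}f\big(\mathbf x(\mathbf u,t,\mathbf y)\big)\,d\mathbf y.$$

The bounds on $g$ follow, since $\mathbf x(\mathbf u,t,\mathbf y)$ is affine in $t$.

To prove (6), let $\mathbf s$ be a vertex of $\mathcal Q$ that $\theta_0$ maps to a vertex of $\mathcal Z_0$. It lies in $m$ members of $\mathcal E$ whose images have independent normals. For $\theta\in\mathcal U$, the point $\theta(\mathbf s)$ is the intersection of the corresponding $m$ hyperplanes, so it is a Lipschitz function of the $\lambda_{F,\theta}$. These vertices $\mathbf s$ affinely span $\mathbb R^d$, because for each $i$ the segment in (4) is an edge of $\mathcal Z_0$ whose preimage is an edge of $\mathcal Q$ in the $i$-th coordinate direction. ∎

**Theorem 2.** There is an estimator with $\rho(\hat\theta,\theta)=O_P(\epsilon_N)$, uniformly over $\theta\in\Theta$ and $f\in\mathcal F$.

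*Proof.* Assume first that $\theta$ lies in a known ball $\mathcal U$ as in Lemma 4. It is enough to estimate each $\lambda_{F,\theta}$ by some $\hat\lambda_F$ with error $O_P(\epsilon_N)$. Indeed, by (6), a minimizer of $\max_F\|\lambda_{F,\theta'}-\hat\lambda_F\|$ over $\theta'\in\mathcal U$ then has error $O_P(\epsilon_N)$. Fix $F$, and discard the observations outside $\mathcal B$.

*Step 1: An initial estimate in the facet case.* Let $\tilde\lambda$ maximize $\mu(\mathbf 0)$ over the affine functions $\mu$ with $\mu(\mathbf u_j)\leq w_j$ for all retained observations $(\mathbf u_j,w_j)$.

Consider the balls of radius $r/(4\sqrt m)$ around the points $\pm\frac r2\mathbf e_i$, where the $\mathbf e_i$ are the standard basis of $\mathbb R^{m-1}$. By (5), with probability at least $1-2m\exp(-cN\delta^q)$, each ball contains $\mathbf u_j$ for an observation with $t_j\leq\delta$. For $m=1$, the event is simply that some $t_j\leq\delta$.

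On this event, let $\mu$ be feasible and write $\mu-\lambda=\zeta_0+\boldsymbol\zeta^T\mathbf u$. One of these observations has $\boldsymbol\zeta^T\mathbf u_j\geq\frac r4\|\boldsymbol\zeta\|_\infty$, so

$$\zeta_0+\tfrac r4\|\boldsymbol\zeta\|_\infty\leq\delta.$$

Since $\lambda$ is feasible, a maximizer exists and has $\zeta_0\geq0$. Therefore $\|\tilde\lambda-\lambda\|=O_P(N^{-1/q})$. This is the required rate if $\beta=0$ or $q=1$. In Steps 2 to 4, $\beta>0$ and $q\geq2$.

*Step 2: A test function.* Choose a smooth $K$, supported in $\{\frac12\leq|s|\leq1\}$, such that for $0\leq i\leq\ell$,

$$\int_0^1K(s)s^{q-2}ds=1,\qquad\int_0^1K(s)s^{q-1+i}ds=0,\qquad\int_{-1}^1K(s)s^i\,ds=0.\tag{7}$$

Such a $K$ exists because finitely many moments can be prescribed freely on each of the two intervals. Let $K_h(t)\triangleq h^{1-q}K(t/h)$. For small $h$ and $|z|\leq h$, we claim that

$$\int K_h(t-z)\,p(\mathbf u,w)\,dw=z\Big[(q-1)g(\mathbf u,0)+O\big(\tfrac{|z|}h+h^{\min\{\beta,1\}}\big)\Big]+O(B_h),\tag{8}$$

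where $B_h\triangleq h^{1+\beta}$ in the facet case and $B_h\triangleq h^{\beta-d+2}$ in the knot case.

The term $g_*$ contributes $O(h^{\beta-q+2})$, by Taylor's theorem and the last condition in (7). It is present only in the knot case, where $q=d$. The other term of (5) contributes

$$S(z)=h\int_0^\infty K(s-z/h)\,s^{q-1}g(\mathbf u,hs)\,ds.$$

The middle condition in (7) gives $S(0)=O(h^{1+\beta})$. Also,

$$S'(z)=-\int_0^\infty K'(s-z/h)s^{q-1}g(\mathbf u,hs)\,ds.$$

Replacing $K'(s-z/h)$ with $K'(s)$ and $g(\mathbf u,hs)$ with $g(\mathbf u,0)$, and integrating by parts, shows that $S'(z)$ equals the bracket in (8). This proves the claim.

*Step 3: An initial estimate in the knot case.* Let $h_0\triangleq N^{-1/(\beta+d)}$. Let $\tilde\lambda$ maximize the absolute value of $N^{-1}\sum_jK_{h_0}(w_j-\mu)$ over a grid of spacing $h_0^2$ in $[-r/2,r/2]$.

Since $\beta>d-1$, we have $B_{h_0}=o(h_0)$. If $|\mu-\lambda|>h_0$, then $\|p\|_{(\beta)}\leq C$ on $[\mu-h_0,\mu+h_0]$, and by (7) the statistic has mean $O(B_{h_0})$. On the other hand, take a grid point at which $(\mu-\lambda)/h_0$ is close to a small positive constant. By (8), the absolute value of the mean there is at least $c_0h_0$, for a constant $c_0>0$.

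The summands are $O(h_0^{1-d})$, with variance $O(h_0^{3-2d})$. By Bernstein's inequality, the probability of a deviation above $c_0h_0/3$ anywhere on the grid is at most

$$Ch_0^{-2}\exp(-cNh_0^{2d-1}).$$

This vanishes, as $\beta+d>2d-1$. Hence $|\tilde\lambda-\lambda|\leq h_0$ with probability tending to one.

*Step 4: Refinement.* Choose a set $\mathcal H$ of bandwidths as follows.

- In the facet case with $q\geq3$, take $\mathcal H=\{N^{-1/(q+2\beta)}\}$.
- In the facet case with $q=2$, take all powers of $2$ in $[N^{-1/(2+\beta)},N^{-1/(2+2\beta)}]$.
- In the knot case, take $\mathcal H=\{N^{-1/(2\beta+1)}\}$.

Let $r_N\triangleq(\min\mathcal H)/\ln N$. By Steps 1 and 3, $\|\tilde\lambda-\lambda\|\leq r_N$ with probability tending to one, and we work on this event. Define

$$\boldsymbol\Psi(\mu)\triangleq\frac1{N|\mathcal H|}\sum_j\sum_{h\in\mathcal H}K_h\big(w_j-\mu(\mathbf u_j)\big)\,\bar{\mathbf u}_j,$$

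and let $\hat\lambda$ minimize $\|\boldsymbol\Psi(\mu)\|$ over $\|\mu-\tilde\lambda\|\leq r_N$. Let $B$ be the average of $B_h$ over $\mathcal H$. By (8), uniformly over $\|\mu-\lambda\|\leq2r_N$,

$$\mathbb E\boldsymbol\Psi(\mu)=(\mathbf G+o(1))(\mu-\lambda)+O(B),\qquad\mathbf G\triangleq(q-1)\int_{\|\mathbf u\|\leq r}\bar{\mathbf u}\bar{\mathbf u}^Tg(\mathbf u,0)\,d\mathbf u.$$

The matrix $\mathbf G$ is definite, with eigenvalues bounded away from zero. Since $\|\boldsymbol\Psi(\hat\lambda)\|\leq\|\boldsymbol\Psi(\lambda)\|$, we get

$$\|\hat\lambda-\lambda\|\leq C(B+\xi),\qquad\xi\triangleq\sup_{\|\mu-\lambda\|\leq2r_N}\|\boldsymbol\Psi(\mu)-\mathbb E\boldsymbol\Psi(\mu)\|.\tag{9}$$

To bound $\xi$, write $\mu=\lambda+2r_N\mathbf y$ with $\|\mathbf y\|\leq1$. The $\mathbf y$-derivatives of $K_h(w-\mu(\mathbf u))$ of orders $0$ to $m$ are bounded by $Ch^{1-q}\mathbb 1\{h/4\leq|t|\leq2h\}$. At most four of these indicators overlap. By Sobolev's inequality on the unit ball of $\mathbb R^m$, $\xi^2$ is at most $C$ times the sum of the squared $L^2$-norms of the corresponding derivatives of $\boldsymbol\Psi-\mathbb E\boldsymbol\Psi$. Each of them is a centered i.i.d. average, so

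$$\mathbb E\xi^2\leq\frac C{N|\mathcal H|^2}\sum_{h\in\mathcal H}h^{2-2q}\Pr\{\mathbf V\in\mathcal B,\ |t|\leq2h\}.$$

By (5), the probability is $O(h^q)$ in the facet case and $O(h)$ in the knot case. The three choices of $\mathcal H$ give, respectively,

- $B=h^{1+\beta}=\epsilon_N$ and $\mathbb E\xi^2\leq Ch^{2-q}/N=C\epsilon_N^2$;
- $B\leq CN^{-1/2}/\ln N$ and $\mathbb E\xi^2\leq C/(N\ln N)$;
- $B=h^{\beta-d+2}=\epsilon_N$ and $\mathbb E\xi^2\leq Ch^{3-2d}/N=C\epsilon_N^2$.

In each case, (9) yields $\|\hat\lambda-\lambda\|=O_P(\epsilon_N)$.

*Step 5: Finding the ball.* The class $\mathcal F$ is compact under weak convergence, by the Arzelà–Ascoli theorem when $\beta>0$, and because the bounds $1/L\leq f\leq L$ are weakly closed when $\beta=0$. The map $(\theta,f)\mapsto P_{\theta,f}$ is continuous in the Wasserstein distance $W_1$. By Theorem 1 and compactness, for each $\delta>0$, the distance $W_1(P_{\theta,f},P_{\theta',f'})$ is bounded away from zero over the pairs in $\Theta\times\mathcal F$ with $\rho(\theta,\theta')\geq\delta$.

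Empirical laws converge in $W_1$ uniformly over the distributions on a fixed bounded set. Hence, the pair $(\tilde\theta,\tilde f)\in\Theta\times\mathcal F$ whose law is closest to the empirical law satisfies $\rho(\tilde\theta,\theta)\to0$, uniformly in probability.

Take finitely many balls $\mathcal U$ from Lemma 4 whose concentric balls of half the radius cover $\Theta$. Select one whose half-radius ball contains $\tilde\theta$. With probability tending to one, it contains $\theta\circ\pi$ for some $\pi\in\mathcal G$, and the previous steps apply to $(\theta\circ\pi,f\circ\pi)$. A union bound over the finitely many balls and symmetries completes the proof. ∎

### B. Converse

The following proposition shows that a change of the model in *any* direction can be masked by a change of the density. In the knot case, only the range of the scores has to be kept fixed.

**Proposition 1.** Let $\theta_0$ be regular. There is $\eta>0$ such that the following holds for large $N$. If $\|\theta_1-\theta_0\|\leq\eta\epsilon_N$, and in the knot case also $\mathcal Z_1=\mathcal Z_0$, then some $f\in\mathcal F$ satisfies

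$$d_H^2(P_{\theta_0,f},P_{\theta_1,1})\leq\frac1{4N}.$$

*Proof.* Let $\epsilon\triangleq\eta\epsilon_N$, with $\eta<1$ small. It suffices to obtain $d_H^2\leq C\eta/N$ with $C$ independent of $\eta$.

*Case 1: The knot case.* Make the weights positive by reflections, and take $R$ from Lemma 2. Let $h\triangleq N^{-1/(2\beta+1)}$, so that $\epsilon=\eta h^{\beta-d+2}\leq h$. Let $\kappa$ be smooth and supported in $[-1,1]$, with unit integral and vanishing moments of orders $1,\ldots,d-2$. Define $R_h\triangleq R*h^{-1}\kappa(\cdot/h)$.

For $i\geq d-2$, the $i$-th derivative of $R_h-1$ is $O(\epsilon h^{d-2-i})$. Hence,

$$\|R_h-1\|_{(\beta)}\leq C\epsilon h^{d-2-\beta}=C\eta.$$

By Taylor's theorem and Lemma 2, $|R_h-R|\leq C\epsilon h^{d-2}$ everywhere. At distance more than $2h$ from the knots, this improves to $C\epsilon h^{d-1}$. Therefore,

$$\int(R_h-R)^2M_0\leq C\epsilon^2h^{2d-3}=C\eta^2/N.\tag{10}$$

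Put $\tau\triangleq\int(R_h-R)M_0$, so that $\tau^2\leq C\eta^2/N$. Then $f\triangleq R_h\circ\theta_0-\tau$ belongs to $\mathcal F$, and

$$d_H^2\leq\int\frac{(R_h-\tau-R)^2}{R}\,M_0\leq C\eta^2/N,$$

where the last step follows from (10) and $R\geq\frac12$.

*Case 2: $q=1$.* Take $f=1$. The two laws are uniform on parallelepipeds whose symmetric difference has volume $O(\epsilon)$. Hence $d_H^2\leq C\epsilon=C\eta/N$.

For the remaining cases, let $D\triangleq M_1-M_0$ and $t(\mathbf v)\triangleq\operatorname{dist}(\mathbf v,\mathbb R^m\setminus\mathcal Z_1)$. Let $\Delta$ be the density of $P_{\theta_0,f}$ minus $M_1$. If $|\Delta|\leq\phi(t)$ for a non-decreasing $\phi$, then

$$d_H^2\leq\int_{t\leq\epsilon}|\Delta|+\int_{t>\epsilon}\frac{\Delta^2}{M_1}\leq C\epsilon\,\phi(\epsilon)+C\int_\epsilon^{C}\phi(t)^2t^{1-q}\,dt.\tag{11}$$

For the first term, $\mathcal Z_0$ and $\mathcal Z_1$ are within Hausdorff distance $\epsilon$, so the part of their union with $t\leq\epsilon$ has volume $O(\epsilon)$. The second term follows from Lemma 3 and the coarea formula, since the level sets of $t$ bound convex subsets of $\mathcal Z_1$ and thus have bounded area.

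*Case 3: The facet case with $q=2$.* By Lemma 3, $|D|\leq C\epsilon$. If $\beta>0$, take $f=1$. Then (11) gives $d_H^2\leq C\epsilon^2\ln(1/\epsilon)\leq C\eta^2/N$.

If $\beta=0$, let $\gamma\triangleq(1-1/L)/2$. In the interior of $\mathcal Z_0$, define $\chi\triangleq(D/M_0)\mathbb 1\{|D|\leq\gamma M_0\}$. The density $f\triangleq1+\chi\circ\theta_0-\int\chi M_0$ satisfies $|f-1|\leq2\gamma$, so it belongs to $\mathcal F$. Since $\int D=0$,

$$d_H^2\leq\int|\Delta|\leq2\int_{|D|>\gamma M_0}|D|\leq C\epsilon^2=C\eta^2/N.$$

The last inequality holds because, by Lemma 3, the domain of integration lies within distance $C\epsilon$ of the boundary of $\mathcal Z_0$.

*Case 4: The facet case with $q\geq3$.* Let $h\triangleq N^{-1/(q+2\beta)}$, so that $\epsilon=\eta h^{1+\beta}\leq\eta h$. With $\mathbf A$ the matrix of $\theta_0$, the affine map

$$T(\mathbf x)\triangleq\mathbf x+\mathbf A^+\big(\theta_1(\mathbf x)-\theta_0(\mathbf x)\big)$$

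is $O(\epsilon)$-close to the identity and satisfies $\theta_0\circ T=\theta_1$. Let $\nu$ be the uniform density on $T(\mathcal Q)$ minus that on $\mathcal Q$. Its image under $\theta_0$ is $D$. It is $O(1)$ within distance $C\epsilon$ of the boundary of $\mathcal Q$, and $O(\epsilon)$ elsewhere.

We smooth $\nu$ by contracting it toward random interior points. This moves it into the cube and commutes with $\theta_0$. Fix a smooth density $\omega$ supported in $[\frac14,\frac34]^d$, and define

$$\nu_s(\mathbf x)\triangleq s^{-d}\int\omega\Big(\frac{\mathbf x-(1-s)\mathbf y}s\Big)\nu(\mathbf y)\,d\mathbf y,\qquad f\triangleq1-\sum_{j=1}^{q-2}(-1)^j\binom{q-2}j\nu_{jh}.$$

Each $\nu_{jh}$ has zero integral, and it is supported in $\mathcal Q$ because $C\epsilon\leq h/4$ for small $\eta$. The integral of $|\nu|$ over any cube of side $O(h)$ is $O(\epsilon h^{d-1})$. Hence, the derivatives of $\nu_{jh}$ of order $i$ are $O(\epsilon h^{-1-i})$. It follows that $\|f-1\|_{(\beta)}\leq C\epsilon h^{-1-\beta}=C\eta$, and $f\in\mathcal F$.

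The image of $\nu_s$ under $\theta_0$ is

$$D_s(\mathbf v)\triangleq(1-s)^{-m}\int D\Big(\frac{\mathbf v-s\theta_0(\mathbf z)}{1-s}\Big)\omega(\mathbf z)\,d\mathbf z,$$

and this formula gives $D_0=D$. Therefore,

$$\Delta=-\sum_{j=0}^{q-2}(-1)^j\binom{q-2}jD_{jh}.\tag{12}$$

This is a finite difference of order $q-2$ in $s$, so Lemma 3 gives $|\Delta|\leq C\epsilon h^{q-2}$.

Lemma 3 and (12) also give $\|\Delta\|_{(q-2)}\leq C\epsilon$. Since $\Delta$ vanishes outside the $\epsilon$-neighborhood of the convex set $\mathcal Z_1$, Taylor's theorem yields $|\Delta|\leq C\epsilon(t+\epsilon)^{q-2}$. Using (11) with $\phi(t)=C\epsilon\min\{h,t+\epsilon\}^{q-2}$, we obtain

$$d_H^2\leq C\epsilon^q+C\epsilon^2\Big(\int_0^ht^{q-3}dt+h^{2q-4}\int_h^\infty t^{1-q}dt\Big)\leq C\epsilon^2h^{q-2}=C\eta^2/N.\qquad\blacksquare$$

**Theorem 3.** If $\Theta$ has non-empty interior, then for large $N$, every estimator satisfies

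$$\sup_{\theta\in\Theta,\,f\in\mathcal F}\Pr\{\rho(\hat\theta,\theta)\geq c\,\epsilon_N\}\geq\tfrac14.$$

*Proof.* Take $\theta_0$ in the interior of $\Theta$, and $\theta_1$ at distance $\eta\epsilon_N$ from it. In the knot case, preserve the range by moving two weights in opposite directions, after making the weights positive.

Since $\theta_0$ is separating, $\theta_0\circ\pi\neq\theta_0$ unless $\pi$ is the identity. Thus $\rho(\theta_0,\theta_1)=\eta\epsilon_N$ for large $N$, and the events $\{\rho(\hat\theta,\theta_i)<\eta\epsilon_N/2\}$, $i=0,1$, are disjoint. By Proposition 1, the laws of the $N$ observations under $(\theta_0,f)$ and $(\theta_1,1)$ are at total variation distance at most $\sqrt{Nd_H^2}\leq\frac12$. Hence, one of the two events fails with probability at least $\frac14$ under its own model. ∎

### C. Reconstruction of the features

A black-box attack is a map $\hat\psi:\mathbb R^m\to\mathbb R^d$ built from the observations. Its distance from the white-box attack is

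$$\operatorname{gap}(\hat\psi)\triangleq\min_{\pi\in\mathcal G}\Big(\int\|\pi(\hat\psi(\mathbf v))-\psi_\theta(\mathbf v)\|^2\,dP_{\theta,f}(\mathbf v)\Big)^{1/2}.$$

By the triangle inequality, the gap bounds the difference between the root mean square errors of the two attacks, once the features are aligned.

**Theorem 4.** For both Half\* and RCC2, the attack $\psi_{\hat\theta}$ has gap $O_P(\epsilon_N)$. If $\Theta$ has non-empty interior, then for large $N$, every black-box attack satisfies

$$\sup_{\theta\in\Theta,\,f\in\mathcal F}\Pr\{\operatorname{gap}(\hat\psi)\geq c\,\epsilon_N\}\geq\tfrac14.$$

*Proof.* Both attacks satisfy $\psi_{\theta\circ\pi}=\pi^{-1}\circ\psi_\theta$. For the upper bound, it therefore suffices to show that $\psi_\theta(\mathbf v)$ is Lipschitz in $\theta\in\mathcal U$, uniformly over bounded $\mathbf v$. For Half\*, this is clear from (2).

For RCC2, let $\mathbf x_\gamma$ minimize $\|\theta(\mathbf x)-\mathbf v\|^2+\gamma\|\mathbf x-\frac12\mathbf 1\|^2$ over $\mathcal Q$, with $0<\gamma\leq1$. It is unique, and hence continuous in $\theta$. Suppose that it lies in the relative interior of the face with center $\mathbf z$ and free coordinates $\mathcal I$. The free part of $\mathbf x_\gamma-\mathbf z$ is then

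$$(\mathbf A_{\mathcal I}^T\mathbf A_{\mathcal I}+\gamma\mathbf I)^{-1}\mathbf A_{\mathcal I}^T(\mathbf v-\theta(\mathbf z))=\mathbf A_{\mathcal I}^T(\mathbf A_{\mathcal I}\mathbf A_{\mathcal I}^T+\gamma\mathbf I)^{-1}(\mathbf v-\theta(\mathbf z)).$$

By regularity, $\mathbf A_{\mathcal I}$ has full rank, so one of the two inverses is bounded uniformly in $\gamma$. Thus $\mathbf x_\gamma$ is a continuous selection from finitely many $C$-Lipschitz functions on the convex set $\mathcal U$, and is itself $C$-Lipschitz. As $\gamma\to0$, it converges to RCC2, which inherits the bound.

For the lower bound, take $\theta_0,\theta_1$ from the proof of Theorem 3. On a small fixed ball $\mathcal O$ around the center of $\mathcal Z_0$, the densities of $\mathbf V$ are at least $c$, and both attacks equal (2). The coefficients of the affine map (2) determine $\theta$ smoothly, since $\mathbf A=(\mathbf A^+)^+$ and $\mathbf{AA}^+=\mathbf I$. Hence,

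$$\min_{\pi\in\mathcal G}\|\pi\circ\psi_{\theta_0}-\psi_{\theta_1}\|_{L^2(\mathcal O)}\geq c\,\epsilon_N,$$

and the two-point argument of Theorem 3 applies. ∎

**Remark 2.** For $3\leq k<d$, the number of predictions needed to come within $\epsilon$ of the white-box attack is of order $\epsilon^{-2-(d-k)/(1+\beta)}$. For $k=d+1$, the white-box attack is exact, so the black-box mean square error is $O_P(N^{-2})$ after alignment. For densities in $\mathcal F$, this gives the optimal rate in the one-feature problem of [2].

## VII. Privacy-preserving schemes

Call a scheme *lossless* if it leaves the confidence scores unchanged. The adversary can ignore whatever parameters such a scheme discloses and use Theorem 2. Hence, up to a symmetry of the cube, no lossless scheme can force a rate slower than $\epsilon_N$.

The lossless scheme of [2] discloses $\mathbf W_{pas}\mathbf H^T$ and $\mathbf b_0$ for a secret orthogonal $\mathbf H$. Although this reveals $\mathbf{AA}^T$ and $\mathbf b$ exactly, it attains the best possible rate.

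**Theorem 5.** In the setting of Section VI, suppose that $k\geq3$, or that $k=2$ and $d\geq4$. Let the adversary also receive $\mathbf W_{pas}\mathbf H^T$ and $\mathbf b_0$, where $\mathbf H$ is uniform on the orthogonal group and independent of the features. Then the lower bounds of Theorems 3 and 4 remain valid, with the supremum over $f\in\mathcal F$ and all parameters whose model lies in $\Theta$.

*Proof.* Take parameters $(\mathbf W_{pas},\mathbf b_0)$ whose model $\theta_0$ is interior to $\Theta$. For a skew-symmetric $\boldsymbol\Omega$ with $\mathbf A\boldsymbol\Omega\neq\mathbf 0$, let $\theta_1$ be the model of $(\mathbf W_{pas}e^{s\boldsymbol\Omega},\mathbf b_0)$. Choose a small $s$ such that $\|\theta_1-\theta_0\|=\eta\epsilon_N$.

By the invariance of the law of $\mathbf H$, the disclosed parameters have the same distribution under both models. They are also independent of the scores, so they do not change the total variation distance. For $k\geq3$, Proposition 1 applies to this pair, and the earlier proofs go through.

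For $k=2$, the range must also be preserved. Let $\mathbf 1_+$ and $\mathbf 1_-$ indicate the positive and the negative weights, so that $\mathcal Z_0=[b+\mathbf A\mathbf 1_-,\,b+\mathbf A\mathbf 1_+]$. The weights are distinct, so the component $\mathbf y$ of $\mathbf A^T$ orthogonal to $\mathbf 1_+$ and $\mathbf 1_-$ is non-zero. Since $d\geq4$, some $\mathbf z\neq\mathbf 0$ is orthogonal to $\mathbf 1_+$, $\mathbf 1_-$ and $\mathbf y$.

With $\boldsymbol\Omega\triangleq\mathbf{yz}^T-\mathbf{zy}^T$, we have $\mathbf A\boldsymbol\Omega=\|\mathbf y\|^2\mathbf z^T\neq\mathbf 0$ and $\boldsymbol\Omega\mathbf 1_\pm=\mathbf 0$. For small $s$, the signs of the weights do not change, and hence $\mathcal Z_1=\mathcal Z_0$. ∎

**Remark 3.** The choice $\mathbf H=-\mathbf I$ in [2], followed by normalization, is the map $\mathbf x\mapsto\mathbf 1-\mathbf x$, which belongs to $\mathcal G$. No number of scores can undo it, although the sign of a single entry of $\mathbf A$ does. A random rotation behaves differently: knowing the signs does not affect the rate, since the two models above are arbitrarily close, but the scores eventually undo it up to $\mathcal G$.

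## VIII. Conclusions

This paper has studied what an adversary in VFL learns about a hidden logistic regression model from its scores alone. With three or more classes, hiding a generic model only delays the white-box attacks, up to a symmetry of the cube. With two classes and $d\geq2$, the protection can be permanent below smoothness $d-1$, and is temporary above it. The length of the delay is given by (1).

Two limitations should be noted. First, the rates are sharp in $N$ for fixed $d$ and $k$. The constants deteriorate with $d$ and near non-regular models, and the attacks are not claimed to be computationally efficient. In particular, the binary attack locates $2^d$ knots. Second, the attacks need exact scores and a density that stays positive up to the boundary of the cube. The converse results are not weakened by these assumptions, since they hold within this class and therefore in any larger one.

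## References

[1] X. Luo, Y. Wu, X. Xiao and B. C. Ooi, "Feature inference attack on model predictions in vertical federated learning," *ICDE*, 2021; arXiv:2010.10152.

[2] B. Rassouli, M. Varasteh and D. Gündüz, "Privacy against inference attacks in vertical federated learning," arXiv:2207.11788.

[3] M. Varasteh, "Privacy against agnostic inference attacks in vertical federated learning," arXiv:2302.05545.

[4] X. Jiang, X. Zhou and J. Grossklags, "Comprehensive analysis of privacy leakage in vertical federated learning during prediction," *Proc. Privacy Enhancing Technologies*, 2022.

[5] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, 2013.

[6] S. Cruces, "Bounded component analysis of noisy underdetermined and overdetermined mixtures," *IEEE Trans. Signal Process.*, 2015.

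[7] N. Gravin, J. Lasserre, D. Pasechnik and S. Robins, "The inverse moment problem for convex polytopes," *Discrete Comput. Geom.*, 2012.

[8] M. Woodroofe, "Maximum likelihood estimation of a translation parameter of a truncated distribution," *Ann. Math. Statist.*, 1972.

[9] P. Hall, "On estimating the endpoint of a distribution," *Ann. Statist.*, 1982.

[10] A. Goldenshluger, A. Tsybakov and A. Zeevi, "Optimal change-point estimation from indirect observations," *Ann. Statist.*, vol. 34, pp. 350–372, 2006.

[11] P. Hall and I. Van Keilegom, "Nonparametric 'regression' when errors are positioned at end-points," *Bernoulli*, 2009; arXiv:0909.0823.

[12] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[13] C. de Boor, K. Höllig and S. Riemenschneider, *Box Splines*, Springer, 1993.
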